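# Convergence Rates of Many-Particle Attractive-Repulsive MCMC Algorithms at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the componentwise Metropolis algorithm for $n$ particles in the plane which are attracted to the origin and repel each other through the long-range potential $1/r$. For every $n$ and all strengths of the two forces, we prove that it is geometrically ergodic and converges within $\exp(C\sqrt n)$ iterations. For the three-dimensional Coulomb gas the bound is $\exp(Cn^{2/3})$. With heavy-tailed proposals, we also prove that the relative entropy of the planar chain after $t$ iterations is at most $n/\log t$, up to powers of $\log n$. These bounds persist when the attraction is perturbed by a function of polylogarithmic size. Within that class the first planar bound is optimal up to the constant $C$, and the second up to the powers of $\log n$, for every algorithm which moves one particle at a time.

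## 1. Introduction

Simulating interacting particles is the oldest use of Markov chain Monte Carlo (MCMC). A basic question is how the required number of iterations grows with the number of particles. When the forces have long range, the known answers need weak coupling or special structure. In this paper we give bounds for inverse-distance repulsion which need neither.

### 1.1 Background about Componentwise MCMC

Let $\pi\propto e^{-H}$ be a probability density on configurations $x=(x_1,\dots,x_n)$ of distinct points of $\mathbb R^d$. Write $x^{i,y}$ for $x$ with $x_i$ replaced by $y$. The Metropolis update $P_i$ proposes $y=x_i+u$, where $u$ has a fixed density $q$, and accepts with probability $\min\{1,\pi(x^{i,y})/\pi(x)\}$. One iteration of the algorithm is the systematic scan $P=P_1\cdots P_n$.

We assume that $q$ is even, has a non-negative Fourier transform, and satisfies $q(u)\ge\kappa$ for $|u|\le\kappa$, for some $\kappa>0$. Gaussian proposals qualify. We call $q$ *heavy-tailed* if $q(u)$ is also bounded below by a positive multiple of a power of $1+|u|$, as for Student proposals.

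### 1.2 The Attractive-Repulsive Model with Many Particles

Jiang, Liu, Lou, Rosenthal, Shangguan, Wang and Wu [13] proposed the planar model
$$H(x)=c_1\sum_i|x_i|+c_2\sum_{i<j}|x_i-x_j|^{-1},\qquad c_1,c_2>0,\tag{1}$$
as a challenge for convergence analysis. They proved uniform ergodicity for three particles in a square, and geometric ergodicity for one moving particle in the plane (with an annular proposal). They left the case of more particles open.

For fixed $c_1,c_2$, the particles form a cloud with radius of order $\sqrt n$. Neighbours interact with strength of order $\sqrt{c_1c_2}$, which acts as an inverse temperature. Simulations show that this gas freezes at strong coupling [8].

We shall treat a wider class. Let $d\in\{2,3\}$, and put
$$R=n^{1/d},\qquad M=n^{1-1/d},\qquad \ell=\log(3n).$$
We consider
$$H(x)=\sum_iV(x_i)+c_2\sum_{i<j}|x_i-x_j|^{-1},\qquad V(z)=M\,v(z/R)+W(z),\tag{2}$$
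under the following assumptions.

- The function $v$ is Lipschitz, and $v(z+u)+v(z-u)-2v(z)\le C|u|^{d-1}$. (The second condition follows from the first when $d=2$.)
- For some $a_0,r_0>0$, we have $v(ru)-v(r'u)\ge a_0(r-r')$ whenever $|u|=1$ and $r\ge r'\ge r_0$.
- The function $W$ is measurable, and $|W|\le\ell^p$ for a fixed $p$.

Model (1) is the case $d=2$, $v(z)=c_1|z|$, $W=0$. If $d=3$ and $v$ is quadratic on a large ball and continued linearly outside it, we obtain the Coulomb gas, or one-component plasma, at an arbitrary fixed temperature. Throughout, $C$ and $c$ denote positive constants which may depend on $v,c_2,p,q$, but not on $n$ or $W$.

There is a substantial literature on related dynamics. Lu and Mattingly [17] proved geometric ergodicity of Langevin dynamics with Coulomb forces, and asked for a rate explicit in $n$. Becker and Menegaki [2], Rosenzweig [19], and Guillin, Liu, Nectoux and Wu [11] obtained bounds uniform in $n$ in the mean-field regime, where the pair coupling is of order $1/n$. Chafaï [4] found the optimal Poincaré inequality for the Ginibre ensemble, a logarithmic gas at one special temperature. Göbel et al. [6] studied spectral gaps for short-range repulsion. None of these results gives a rate for (1).

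### 1.3 Background about Spectral Gaps and Surface-Order Bounds

We write $\|\cdot\|$ for total variation distance. The Dirichlet form of the algorithm is
$$\mathcal E(f)=\sum_i\langle f,(I-P_i)f\rangle_\pi=\frac12\sum_i\iint\min\{\pi(x),\pi(x^{i,y})\}\,q(y-x_i)\,\big(f(x)-f(x^{i,y})\big)^2\,dy\,dx.$$
We use the following consequence of [14, Theorem 1.3].

**Proposition 1:** If a $\phi$-irreducible, aperiodic kernel with stationary distribution $\pi$ has norm less than one on the mean-zero functions in $L^2(\pi)$, then it is geometrically ergodic.

For short-range spin systems on a box of $n$ sites, the relaxation time is at most $\exp(Cn^{1-1/d})$ at every temperature [3, 18]. One turns a configuration into another by sweeping a hyperplane across the box, and pays for the bonds which cross it. For (1), the interactions across a line through the cloud add up to order $n^{3/2}$, so this argument is far from giving surface order. A sweep also fails to conserve the number of particles.

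Our starting point is that a random hyperplane separates two points with probability proportional to their distance, which exactly cancels the factor $1/r$. This is a version of the Conlon–Lieb–Yau and Graf–Schenker localisation inequalities [5, 10]. We use it to construct cuts which are cheap, balanced, exactly neutral and simple to describe. Combined with submodularity of entropy, these cuts give paths of single-particle moves with controlled free energy.

### 1.4 Organisation of the Paper

Section 2 gives geometric ergodicity and the convergence time. Section 3 bounds the error of shorter runs. Section 4 gives matching lower bounds. All proofs are in Section 5.

## 2. Many Particles in $\mathbb R^d$: Geometric Ergodicity

Our first result holds with no restriction on the forces.

**Theorem 1.** For the model (2) and every $n\ge1$:

**(a)** $\operatorname{Var}_\pi(f)\le\exp(Cn^{1-1/d})\,\mathcal E(f)$ for all $f\in L^2(\pi)$.

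**(b)** The chain $P$ is geometrically ergodic, and for every initial distribution $\nu\ll\pi$,
$$\|\nu P^t-\pi\|\le\Big\|\frac{d\nu}{d\pi}\Big\|_{L^2(\pi)}\big(1-\exp(-Cn^{1-1/d})\big)^t.$$

Call $\nu$ *moderate* if $d\nu/d\pi\le e^{Cn^2}$. For example, place the particles independently and uniformly in balls of radius $1/4$ about distinct points of $\mathbb Z^d\cap B(0,CR)$. Then $H\le CnM$ on the support, while $\int e^{-H}\le(\int e^{-V})^n\le e^{CnM}$, so this start is moderate. From any moderate start, the algorithm for (1) is within $0.01$ of stationarity after $\exp(C\sqrt n)$ iterations.

**Remark.** Part (a) is a spectral gap bound for the random-scan algorithm. Its proof does not use the Fourier condition on $q$.

## 3. Shorter Runs: Relative Entropy Bounds

A simulation will usually be stopped long before the time in Theorem 1. The next result says what it has achieved by then. Let $f_t=d(\nu P^t)/d\pi$.

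**Theorem 2.** For the model (2), let $q$ be heavy-tailed and $\nu$ moderate. If $2\le s\le n^{1/d}$ and $t\ge\exp(s^{d-1}\ell^C)$, then
$$\pi(f_t\log f_t)\le\log\pi(f_t^2)\le n\ell^C/s.$$

Thus the relative entropy per particle decays like $(\log t)^{-1/(d-1)}$, up to powers of $\log n$. This is a quantitative, long-range counterpart of Holley's free energy theorem for lattice systems [12].

By Cauchy–Schwarz, $\nu P^t(S)^2\le\pi(f_t^2)\,\pi(S)$. So after $\exp(\log^Cn)$ iterations, for fixed $\epsilon>0$ and large $n$, every event with $\pi(S)\le e^{-\epsilon n}$ has probability at most $e^{-\epsilon n/3}$ under the chain. Any statistic which concentrates exponentially in $n$ is therefore estimated correctly in quasi-polynomial time, at every temperature.

## 4. Perturbed Attraction: Matching Lower Bounds

We now show that the planar bounds cannot be improved in the class (2), whatever the proposal.

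**Theorem 3.** Let $d=2$ and $v(z)=c_1|z|$, with any $c_1,c_2>0$. For all large $n$ and all $1\le s\le c\sqrt n$, there are a perturbation $W$ with $|W|\le\ell^9$, a moderate $\nu$, and a set $S$, such that
$$\pi(S)\le e^{-cn/s}\qquad\text{and}\qquad\nu P^t(S)\ge3/4\quad\text{for all }t\le e^{cs}.$$
Here $P$ may be any product of $n$ kernels, each of which preserves $\pi$ and moves at most one particle.

Taking $s=c\sqrt n$ shows that the worst-case convergence time over these perturbations is $\exp(\Theta(\sqrt n))$. For general $s$, the relative entropy is still at least $cn/s$ at time $e^{cs}$, which matches Theorem 2.

**Remark.** Theorem 3 does not say that the unperturbed model (1) is slow, and we do not decide whether that model mixes in polynomial time. It shows that any improvement in the order of our bounds must be sensitive to polylogarithmic changes in the attraction.

## 5. Theorem Proofs

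### 5.1 Notation

By rescaling space we take $c_2=1$. We may also assume $p\ge4d$. Note that $\ell^{p+2}\le CM$.

For a finite set $A$, let $\Psi(A)=\max_{z\in A}\sum_{z'\in A\setminus\{z\}}|z-z'|^{-1}$. Points of $A$ are at least $1/\Psi(A)$ apart. If $z_0$ is the point of $A$ nearest to $y$, then $|z-z_0|\le2|z-y|$ for $z\in A$, so
$$\sum_{z\in A}|y-z|^{-1}\le\operatorname{dist}(y,A)^{-1}+2\Psi(A).\tag{3}$$
Also, by rearrangement, any set $T$ of finite volume $|T|\ge|B(0,R)|$ satisfies
$$\frac1{|T|}\int_T\sum_j|y-x_j|^{-1}\,dy\le Cn/R=CM.\tag{4}$$

For $1\le m\le2n$, define the increasing functions
$$\psi_k(m)=m^{1-1/d}\log(20n/m)+\ell^{p+k},\qquad k=0,1,2.$$
If $m\ge m_0>m_1>\dots\ge1$ decrease at least at a fixed geometric rate, then
$$\sum_j\psi_k(m_j)\le C\psi_{k+1}(m).\tag{5}$$

Let $\Phi_i=\sum_{j\ne i}|x_i-x_j|^{-1}$, and let $\Phi_i^r$ be the part of this sum with $|x_i-x_j|\le r$. Put $\chi(r)=r^{d-1}\log(eR/r)+\ell^p$. Let $\Lambda$ be a large constant, chosen in Lemma 1, and let $\mathbb B$ be the closed ball of radius $2\Lambda R$ about the origin. The set $G$ of *good* configurations is defined by requiring, for all $i$:

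- (G1) $\Phi_i\le\Lambda M$;
- (G2) $x_i\in\mathbb B$;
- (G3) $\Phi_i^r\le\Lambda^2\chi(r)$ for all $1\le r\le R$.

Taking $r=\min(m,n)^{1/d}$ in (G3) shows that any set $A$ of at most $m$ points from a good configuration satisfies
$$\Psi(A)\le\Lambda^2\chi(r)+m/r\le C\psi_0(m).\tag{6}$$

A move $x\to x^{i,y}$ is *easy* if $|y-x_i|\le5\Lambda R$ and the other particles can be divided into sets $A_0,A_1,A_2$ with
$$\Psi(A_1),\Psi(A_2)\le\Lambda M,\qquad(z-x_i)\cdot(y-x_i)\le0\ \text{ for all }z\in A_0.$$
Define
$$\mathcal D(f)=\sum_i\iint_{\rm easy}\min\{\pi(x),\pi(x^{i,y})\}\big(f(x)-f(x^{i,y})\big)^2\,dy\,dx.$$
Let $\bar f$ be the average of $f$ over permutations of the particles. By convexity, $\mathcal D(\bar f)\le\mathcal D(f)$.

Both marginals of the measure on pairs $(x,x^{i,y})$ which defines $\mathcal D$ are at most $Cn^2\pi$. Suppose that $f\ge0$ and that every set $S=\{f^2>u\}$, $u>0$, satisfies $\mathcal D(\mathbf 1_S)\ge\phi\,\pi(S)$. Integrating over $u$ and applying Cauchy–Schwarz gives Cheeger's inequality [15]:
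$$\pi(f^2)\le Cn^2\phi^{-2}\mathcal D(f).\tag{7}$$

### 5.2 Proof of Theorem 1

By Lemma 6(a) below, every symmetric set $S$ with $\pi(S)\le1/2$ has $\mathcal D(\mathbf 1_S)\ge e^{-CM}\pi(S)$. Subtract a median from $\bar f$, and apply (7) to the positive and negative parts. This gives $\operatorname{Var}_\pi(\bar f)\le e^{CM}\mathcal D(f)$. Lemma 2, applied to $f-\pi(f)$, gives the same bound for $\operatorname{Var}_\pi(f)$. Part (a) now follows from Lemma 3, which states that $\mathcal D\le e^{CM}\mathcal E$.

For (b), write $\min\{\pi(x),\pi(x')\}=\int_0^\infty\mathbf 1_{\pi(x)>u}\mathbf 1_{\pi(x')>u}\,du$. As in [1], the Fourier condition on $q$ then shows that $0\le P_i\le I$ on $L^2(\pi)$.

We compare the two scans by a standard argument (cf. [7]). Let $g_0=g$, $g_i=P_ig_{i-1}$ and $e_i=\langle g_{i-1},(I-P_i)g_{i-1}\rangle_\pi$. Then
$$\|g_{i-1}\|_2^2-\|g_i\|_2^2\ge e_i\ge\|g_{i-1}-g_i\|_2^2,$$
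so
$$\langle g,(I-P_i)g\rangle_\pi^{1/2}\le e_i^{1/2}+\|g-g_{i-1}\|_2\le\Big(n\sum_je_j\Big)^{1/2}.$$
Since $g_n=P^*g$, this yields
$$\|g\|_2^2-\|P^*g\|_2^2\ge n^{-2}\mathcal E(g).\tag{8}$$
By (a), $P^*$ has norm at most $1-e^{-CM}$ on mean-zero functions. As $f_{t+1}=P^*f_t$, the total variation bound follows.

Finally, from any state, every set of positive Lebesgue measure has positive probability at all large times. So Proposition 1 applies. ∎

### 5.3 Proof of Theorem 2

Let $m=s^d$ and $K=Cn\psi_1(m)/m$, with $C$ as in Lemma 6(b). If $f$ is a probability density with respect to $\pi$, then $\pi(\bar f>e^K)\le e^{-K}$. Hence Lemma 6(b) and (7) apply to $(\bar f-e^K)_+$, with $\phi=e^{-C\psi_2(m)}$.

We have $\bar f^2\le(\bar f-e^K)_+^2+2e^K\bar f$. For heavy-tailed $q$, the definitions give $\mathcal D\le e^{C\ell}\mathcal E$. With Lemma 2, we obtain the Nash-type inequality (cf. [9])
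$$\pi(f^2)\le e^{C\psi_2(m)}\mathcal E(f)+4e^K.$$
By (8) and induction,
$$\pi(f_t^2)\le4e^K+\big(1-n^{-2}e^{-C\psi_2(m)}\big)^te^{Cn^2}.$$
The theorem follows because $\psi_2(m)\le Cs^{d-1}\ell^{p+2}$ and $K\le Cn\ell^{p+1}/s$. ∎

### 5.4 Lemmas about Single Moves

These two proofs rest on six lemmas. The first uses an averaging argument which goes back to Lieb, and which Thoma [20] developed at positive temperature.

For $1\le r\le R$, define a symmetric random vector $\xi_r$ as follows. If $d=3$, it is uniform on $B(0,3r)$. If $d=2$, its density is proportional to $(4r^2+|u|^2)^{-3/2}$ on $B(0,4R)$. In both cases the density is at most $C$, and
$$\mathbf E|z+\xi_r|^{-1}\le\Big(1+\frac{r^{d-1}}M\Big)\min\Big\{\frac1{|z|},\frac1{2r}\Big\},\qquad\mathbf EV(z+\xi_r)-V(z)\le C\chi(r).\tag{9}$$

For $d=3$, the first bound is Newton's theorem. For $d=2$, the untruncated density is the Poisson kernel of a half-space, which gives the mean $(|z|^2+4r^2)^{-1/2}$, and truncation discards mass at most $r/(2R)$. The second bound follows from the second-difference condition on $v$, since $\mathbf E|\xi_r|^{d-1}\le Cr^{d-1}\log(eR/r)$.

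**Lemma 1.** If $\Lambda$ is large enough, then $\pi(f^2\mathbf 1_{G^c})\le Cn\,\mathcal D(f)+\frac14\pi(f^2)$ for all $f\in L^2(\pi)$. In particular, $\pi(G)\ge3/4$.

*Proof.* In this proof, constants do not depend on $\Lambda$. Put $\eta=\sqrt\Lambda\,\ell$. Let $T_i(x)$ be the set of $y$ for which $x\to x^{i,y}$ is easy and lowers $H$ by at least $\eta$. We claim that
$$\sum_i|T_i(x)|\ge c/(\Lambda n),\qquad x\notin G.\tag{10}$$

**Case 1:** (G1) fails. Call particle $i$ *high* if $\Phi_i>\Lambda M$. For $u\in B(0,R)$, let $i(u)$ be a high particle maximising $x_i\cdot u$, and move it to $y(u)=x_{i(u)}+u$. This move is easy: take $A_0$ to be the other high particles and $A_1$ the rest.

The map $u\mapsto y(u)$ is piecewise a translation. It is injective, because $(y(u)-y(u'))\cdot(u-u')\ge|u-u'|^2$. By (4), the repulsion at $y(u)$ is at most $CM$ for half of the $u$. Since $V$ changes by at most $CM$, these moves lower $H$ by at least $(\Lambda-C)M\ge\eta$.

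**Case 2:** (G1) holds and $x_i\notin\mathbb B$. Move $x_i$ a distance $\Lambda R$ towards the origin, and add $u\in B(0,R)$. This move is easy, and it lowers $V$ by at least $(a_0\Lambda-C)M$. By (4), the new repulsion is at most $CM$ for half of the $u$.

**Case 3:** (G1) holds and $\Phi_i^r>\Lambda^2\chi(r)$. The move to $x_i+\xi_r$ is easy. By (9), the energy change $\Delta$ satisfies
$$\mathbf E\Delta\le-\tfrac12\Phi_i^r+C\Lambda\chi(r)\le-2\eta.$$
Also $\Delta\ge-C\Lambda M$ always. Hence $\mathbf P(\Delta\le-\eta)\ge c/(\Lambda M)$. Since $\xi_r$ has bounded density, (10) follows.

Now integrate $f(x)^2\le2(f(x)-f(x^{i,y}))^2+2f(x^{i,y})^2$ over $y\in T_i(x)$, where $\pi(x)\le e^{-\eta}\pi(x^{i,y})$. This gives
$$\frac c{\Lambda n}\,\pi(f^2\mathbf 1_{G^c})\le2\mathcal D(f)+C\Lambda^dn^2e^{-\eta}\pi(f^2).$$
As $\Lambda\to\infty$, we have $\Lambda^{d+1}n^3e^{-\eta}\to0$ uniformly in $n$. ∎

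We fix such a $\Lambda$ from now on.

**Lemma 2.** $\pi(f^2)\le2\pi(\bar f^2)+e^{C\ell^p}\mathcal D(f)$.

*Proof.* Let $\tau$ exchange particles $i$ and $j$. For $x\in G$, put $\varphi(z)=V(z)+\sum_{k\ne i,j}|z-x_k|^{-1}$. By symmetry it suffices to consider $\varphi(x_i)\le\varphi(x_j)$. Let $z=x_i+\xi_1$, and carry out $\tau$ by three easy moves: particle $i$ to $z$, particle $j$ to $x_i$, and particle $i$ to $x_j$.

Both intermediate energies exceed $H(x)$ by at most
$$\Delta=\varphi(z)-\varphi(x_i)+|z-x_i|^{-1}+|z-x_j|^{-1}.$$
By (9), $\mathbf E\Delta\le C\ell^p$, and always $\Delta\ge-CM$. So $\Delta\le C\ell^p+1$ on a set of $z$ of volume at least $c/M$.

In each of the three moves, the starting configuration and the destination are a rearrangement of the $n+1$ points $(x,z)$. Integrating over $(x,z)$ therefore gives
$$\pi\big((f-f\circ\tau)^2\mathbf 1_G\big)\le e^{C\ell^p}\mathcal D(f).$$
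Every permutation is a product of at most $n$ transpositions, so the same bound holds for $f-\bar f$, with a larger $C$. Now use $\pi(f^2\mathbf 1_G)=\pi(\bar f^2\mathbf 1_G)+\pi((f-\bar f)^2\mathbf 1_G)$ and Lemma 1. ∎

**Lemma 3.** $\mathcal D(f)\le e^{CM}\mathcal E(f)$.

*Proof.* Let $h=\min\{\kappa,1/(\Lambda M)\}$. Given an easy move, divide $[x_i,y]$ into $J=\lceil5|y-x_i|/h\rceil\le Cn$ equal pieces. If $J\ge2$, their length lies in $(h/10,h/5]$.

Call a division point *safe* if its distance from $A_1\cup A_2$ is at least $h/20$. Among any three consecutive division points, one is safe. Otherwise two of them would be close to the same $A_k$, and would yield two distinct points of $A_k$ less than $h$ apart.

We can thus travel from $x_i$ to $y$ through safe points, in steps of length at most $\kappa$. The distances to $A_0$ increase along the way, and $V$ changes by at most $CM$. By (3), the energy at each safe point is at most $H(x)+CM$.

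Apply Cauchy–Schwarz along this path, and sum over $J$ and over the indices $j<j'$ of the ends of a step. For fixed $(J,j,j')$, the map from $(x_i,y)$ to those two ends is linear, with Jacobian at least $J^{-d}$. This proves the lemma. ∎

### 5.5 Lemmas about Cuts

Let $X,Y$ be disjoint good configurations, viewed as sets, and let $Z=X\cup Y$. Give the points of $X$ charge $e(z)=1$ and those of $Y$ charge $e(z)=-1$. Write $e(A)$ for the total charge of $A$. For disjoint $A,A'\subseteq Z$, and for $A\subseteq Q\subseteq Z$, put
$$I(A,A')=-\sum_{z\in A,\,z'\in A'}\frac{e(z)e(z')}{|z-z'|},\qquad\operatorname{cut}_Q(A)=I(A,Q\setminus A).$$

Let $\mathcal H$ be the set of half-spaces whose defining inequalities have integer coefficients bounded by $e^{C\ell}$, for a large constant $C$. A subset of $Q$ has *complexity* $k$ if it is the intersection of $Q$ with a Boolean combination of at most $k$ members of $\mathcal H$.

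We use two elementary principles.

**Four-group principle.** Let $Q_1,\dots,Q_4$ partition $Q$, and let $A_j\subseteq Q_j$. Taking complements in $Q_j$ if necessary, assume $|A_j|\le|Q_j|/2$. Consider the four sets
$$A^{(k)}=(Q_k\setminus A_k)\cup\bigcup_{j\ne k}A_j.$$
Each of them, and each of their complements, has at least $\frac12\min_j|Q_j|$ points. Two points in different groups are separated by exactly two of the four sets. Hence
$$\frac14\sum_k\operatorname{cut}_Q(A^{(k)})=\sum_j\operatorname{cut}_{Q_j}(A_j)+\frac12\sum_{j<j'}I(Q_j,Q_{j'}).\tag{11}$$

**Ordering principle.** Take a finite binary tree of sets, in which each internal node $T$ is the disjoint union of its children $T_1,T_2$. Call a set *admissible* if it is a union of nodes which lie on one branch or are children of nodes on that branch. Suppose that a set function $F$ and numbers $b_T\ge0$ satisfy
$$F(A\cup T_1)+F(A\cup T_2)\le F(A)+F(A\cup T)+b_T\tag{12}$$
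for all admissible $A$ disjoint from $T$. Then the leaves can be ordered so that every initial union $A$ of leaves is admissible and satisfies
$$F(A)\le\max\{F(\emptyset),F(\text{root})\}+\max_{\text{branches}}\sum_Tb_T.$$

To see this, work down from the root. On reaching $T$, the union $A$ of the nodes placed before it is known. Put first the child with the smaller value of $F(A\cup T_j)$. That value exceeds $\max\{F(A),F(A\cup T)\}$ by at most $b_T$.

**Lemma 4.** Let $Q\subseteq Z$ have $N\ge16$ points. There is $A\subseteq Q$ of complexity $C\ell^2$ with $|A|,|Q\setminus A|\ge N/16$ and $\operatorname{cut}_Q(A)\le C\psi_0(N)$.

*Proof.* By (6), both $\Psi(Q\cap X)$ and $\Psi(Q\cap Y)$ are at most $\psi:=C\psi_0(N)$. Let hyperplanes arrive as an isometry-invariant Poisson process. By Crofton's formula, we can normalise it so that those separating $z$ from $z'$ arrive at rate $|z-z'|$.

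Start with the single cell $Q$, and call a cell *large* if it has more than $N/8$ points. Each arriving hyperplane divides the large cells that it crosses. Stop at the time $T$ when no large cell remains. For any two points,
$$\mathbf P(z,z'\text{ end in different cells})=|z-z'|\ \mathbf E\int_0^T\mathbf 1\{z,z'\text{ share a large cell}\}\,dt.\tag{13}$$
Let $\Gamma$ be the sum of $I(B,B')$ over unordered pairs of final cells. By (13),
$$\mathbf E\Gamma=\frac12\,\mathbf E\int_0^T\sum_{B\text{ large}}\big(|B|-e(B)^2\big)\,dt\le\frac N2\,\mathbf ET.$$

A large cell has at least $\max(2,N/16)$ points of one sign, and so at least $N^2/1024$ pairs of equal sign. Divide (13) by $|z-z'|$ and sum over all pairs of equal sign. This gives $N^2\,\mathbf ET/1024\le N\psi/2$. Hence $\mathbf E\Gamma\le256\psi$.

Next we bound the number of hyperplanes used. Let $t_j=2^j/\operatorname{diam}(\mathbb B)$ for $0\le j\le C\ell$. For suitable constants, the following all hold outside an event of probability at most $1/N$.

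- Every large cell at time $t_j$ has diameter at most $C\ell/t_j$. Indeed, two given points remain unseparated at time $t$ with probability $e^{-t|z-z'|}$. At the last $t_j$ this diameter is below $1/\psi$, so no large cell remains.
- At most $C\ell$ hyperplanes divide a cell during $[0,t_0]$, and during each $(t_j,t_{j+1}]$. Indeed, there are at most eight large cells, so given the diameter bound the count is dominated by a Poisson variable of mean $C\ell$.
- No hyperplane arriving by the last $t_j$ passes within $e^{-C\ell}$ of a point of $Q$. Each hyperplane used can then be replaced by the boundary of a member of $\mathcal H$.

Since $\Gamma\ge-N\psi/2$ always, some outcome has these properties and $\Gamma\le300\psi$. Fix that outcome.

Merge its cells greedily into four groups of at least $N/8$ points each. Within each group, form $A_j$ by including each cell with probability $1/2$. The right side of (11) has mean $\Gamma/2$, so some outcome for some $A^{(k)}$ is as required. ∎

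**Lemma 5.** Let $Q\subseteq Z$ have $N\ge4$ points and $e(Q)=0$. There is $A\subseteq Q$ of complexity $C\ell^3$ with $e(A)=0$, $\ |A|,|Q\setminus A|\ge cN$, and $\operatorname{cut}_Q(A)\le C\psi_1(N)$.

*Proof.* Keep the notation $\psi$ from Lemma 4.

If $N\le2^{15}$, let $A=\{x,y\}$ be a closest pair of opposite signs. Any other point $y'$ with the sign of $y$ has $|y-y'|\le2|x-y'|$, and likewise for $x$. So $\operatorname{cut}_Q(A)\le4\psi$. All other points are at least $1/(2\psi)$ from $A$, so two small cubes cut out $A$.

Let $N>2^{15}$. Apply Lemma 4 to $Q$, and then to both parts. We get four groups of at least $N/256$ points each, with $\sum_{j<j'}I(Q_j,Q_{j'})\le C\psi$.

Split each $Q_j$ repeatedly by Lemma 4, until the pieces have fewer than 16 points. The function $F=\operatorname{cut}_{Q_j}$ satisfies
$$F(A\cup T_1)+F(A\cup T_2)=F(A)+F(A\cup T)+2I(T_1,T_2).$$
By the ordering principle and (5), we can order the pieces so that every initial union has cut at most $C\psi_1(N)$ and complexity $C\ell^3$. The charges of these unions run from $0$ to $e(Q_j)$ in steps smaller than 16. So one of them, $A_j$, has $|e(A_j)-e(Q_j)/2|\le8$, and its complement in $Q_j$ has the same property.

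The four-group principle now gives a set $A$ with $|e(A)|\le32$, with $|A|,|Q\setminus A|\ge N/512$, and with cut at most $C\psi_1(N)$.

It remains to remove the excess charge, which we may assume is positive. The open balls of radius $1/(2\psi)$ about the positive points of $A$ are disjoint. So one of them, with centre $z$, contains no negative point of $A$. By (3), removing $z$ from $A$ increases the cut by at most
$$\sum_{z'\in A\cap Y}|z-z'|^{-1}+\sum_{z'\in(Q\cap X)\setminus\{z\}}|z-z'|^{-1}\le5\psi.$$
A small cube separates $z$ from the rest of $A$, so the complexity increases by at most $2d$. After at most 32 removals, $A$ is neutral and still has at least $N/1024$ points. ∎

### 5.6 The Expansion Lemma

**Lemma 6.** Let $S$ be a symmetric set of configurations with $0<\pi(S)\le1/2$.

**(a)** $\mathcal D(\mathbf 1_S)\ge e^{-CM}\pi(S)$.

**(b)** For a large enough $C$, if $2\le m\le n$ and $\pi(S)\le\exp(-Cn\psi_1(m)/m)$, then $\mathcal D(\mathbf 1_S)\ge e^{-C\psi_2(m)}\pi(S)$.

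*Proof.* If $\pi(S\cap G)<\pi(S)/2$, both claims follow from Lemma 1 with $f=\mathbf 1_S$. Otherwise, take independent $X\sim\pi(\cdot\mid S\cap G)$ and $Y\sim\pi(\cdot\mid G\setminus S)$. Put
$$K_0=-\log\pi(S\cap G),\qquad K_1=-\log\pi(G\setminus S).$$
Then $1\le e^{K_0}\pi(S)\le2$ and $K_1\le\log4$.

We regard configurations as finite sets. The reference measure $dA$ is Lebesgue measure divided by $k!$ on $k$-point sets, and it factorises over disjoint regions. On $n$-point sets, $\pi$ has a density $\tilde\pi(A)=e^{-H(A)}/\mathcal Z$. We use the same formula to define $\tilde\pi$ on sets of any size.

**Step 1: a tree of regions.** Apply Lemma 5 recursively, starting from $Z=X\cup Y$. This gives a binary tree of regions with root $\mathbb R^d$ and depth at most $C\ell$. Every region has charge zero, and each leaf contains one point of $X$ and one of $Y$. The *size* of a region is the number of points of $Z$ in it.

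The tree depends on $X$ and $Y$. However, all its admissible sets lie in the deterministic family $\mathcal U$ of Boolean combinations of $k=C\ell^4$ members of $\mathcal H$. Since $k$ half-spaces have at most $(k+1)^d$ atoms,
$$|\mathcal U|\le|\mathcal H|^k\,2^{(k+1)^d}\le e^{C\ell^p}.$$
Put $L=2\log(8|\mathcal U|^3)\le C\ell^p$.

**Step 2: a free energy.** For a fixed region $U$, let $p_U$ and $p'_U$ be the densities of $X\cap U$ and $Y\cap U$. Form the hybrid configuration $X^U=(X\setminus U)\cup(Y\cap U)$, and define the random variable
$$F(U)=\log\frac{p_{U^c}(X\setminus U)\,p'_U(Y\cap U)}{\tilde\pi(X^U)}.$$
Then $F(\emptyset)=K_0$ and $F(\mathbb R^d)=K_1$. The numerator is the density of $X^U$. So for every set $S'$ of $n$-point configurations,
$$\mathbf P\big(X^U\in S',\ F(U)\le u\big)\le e^u\pi(S').\tag{14}$$

Let $U_0,U_1,U_2$ be disjoint, and write $U_{01}=U_0\cup U_1$ and so on. Expanding $H$ gives
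$$F(U_{01})+F(U_{02})-F(U_0)-F(U_{012})=I(Z\cap U_1,Z\cap U_2)+\log\lambda+\log\lambda'.$$
Here $\lambda'=p'_{U_{01}}p'_{U_{02}}/(p'_{U_0}p'_{U_{012}})$, evaluated at the restrictions of $Y$. The ratio $\lambda$ is defined in the same way for $X$, with $U_{012}^c$ in place of $U_0$.

Integrating first over the points in $U_1$ and $U_2$ shows that $\mathbf E\lambda\le1$ and $\mathbf E\lambda'\le1$. By Markov's inequality, with probability at least $3/4$, all disjoint triples from $\mathcal U$ satisfy
$$F(U_{01})+F(U_{02})\le F(U_0)+F(U_{012})+I(Z\cap U_1,Z\cap U_2)+L.\tag{15}$$
On this event, (12) holds on our tree, with $b_T=C\psi_1(N)$ at a node of size $N$.

**Step 3: an exchange which leaves $S$.** In case (a), put $m=2n$. We claim that, with probability at least $1/2$, (15) holds and there is a node $U$ of size at most $m$ with
$$X^U\notin S,\qquad F(U)\le K_0+\log2.\tag{16}$$
In case (a), the root has these properties.

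In case (b), consider the maximal nodes of size at most $m$. Each has size at least $cm$, so there are at most $Cn/m$ of them. Sum (12), with $A=\emptyset$, over all the nodes above them. At most $Cn/(2^jm)$ nodes have size in $(2^jm,2^{j+1}m]$, because each point lies in a bounded number of these. Therefore
$$\sum_{U\text{ maximal}}\big(F(U)-K_0\big)\le K_1-K_0+Cn\psi_1(m)/m.$$
If the constant in the hypothesis of (b) is large, then some maximal node has $F(U)\le K_0-L$.

By (14), the probability that any $U\in\mathcal U$ has both $F(U)\le K_0-L$ and $X^U\in S$ is at most $2|\mathcal U|e^{-L}\le1/4$. This proves the claim.

**Step 4: a single move which leaves $S$.** Apply the ordering principle to the subtree below the node in (16). Exchanging its leaves in order moves one particle at a time, from $X\in S$ to $X^U\notin S$. By (5), we have $F\le K_0+B$ throughout, where $B=C\psi_2(m)$.

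Hence there are fixed regions $U,U'\in\mathcal U$ for which the following event $E$ has probability at least $1/(2|\mathcal U|^2)$: the sets $X^U\in S$ and $X^{U'}\notin S$ have $n$ points, they share $n-1$ of them, and $F(U),F(U')\le K_0+B$.

On $E$, the common part $\zeta$ belongs to the class $\mathcal C$ of $(n-1)$-point subsets of $\mathbb B$ which are unions of two sets with $\Psi\le\Lambda M$. Let $\alpha(\zeta)$ be the integral of $\tilde\pi(\zeta\cup\{z\})$ over those $z\in\mathbb B$ with $\zeta\cup\{z\}\in S$. Let $\alpha'(\zeta)$ be the integral over the rest of $\mathbb B$.

By (14), for every measurable $\mathcal A$,
$$\mathbf P(E,\ \zeta\in\mathcal A)\le e^{K_0+B}\int_{\mathcal A}\alpha\,d\zeta,$$
and likewise for $\alpha'$. Hence
$$\int_{\mathcal C}\min(\alpha,\alpha')\,d\zeta\ge e^{-C\psi_2(m)}\pi(S).\tag{17}$$

Finally, let $z_0$ minimise $Mv(z/R)+\sum_{z'\in\zeta}|z-z'|^{-1}$ over $\mathbb B$. By (4), the sum is at most $CM$ at $z_0$. So this function is $CM^2$-Lipschitz within distance $c/M$ of $z_0$. It follows that
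$$\sup_{z\in\mathbb B}\tilde\pi(\zeta\cup\{z\})\le e^{C\ell^p}(\alpha+\alpha').$$
For $\zeta\in\mathcal C$, every move of the remaining particle within $\mathbb B$ is easy. Using $\min(u,u')=uu'/\max(u,u')$, we conclude that
$$\mathcal D(\mathbf 1_S)\ge e^{-C\ell^p}\int_{\mathcal C}\frac{\alpha\alpha'}{\alpha+\alpha'}\,d\zeta\ge\frac12e^{-C\ell^p}\int_{\mathcal C}\min(\alpha,\alpha')\,d\zeta.$$
Together with (17) and $\psi_2(2n)\le CM$, this proves both parts. ∎

### 5.7 Proof of Theorem 3

We use $W$ to create small wells, arranged so that the gas behaves like an Ising ferromagnet in a weak field. The basic unit, two charges in four wells, comes from quantum-dot cellular automata [16].

After rescaling, $c_2=1$ and the attraction is $\beta|z|$ for some $\beta>0$. Write $g(z)=1/|z|$, and put
$$R_0=\sqrt{2n/\beta},\quad D=\lceil\ell^4\rceil,\quad b=5\sqrt{D/\beta},\quad\delta=b/D,\quad a=\epsilon\delta,\quad w=\ell^8,$$
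where $\epsilon$ is a small constant. Both $b$ and $1/\delta$ are of order $\ell^2$.

Let $\tilde g(z)$ be the mutual energy of two unit charges, spread over spheres of radius $\delta/4$ in $\mathbb R^3$ whose centres differ by $z$. This kernel is positive definite and $C\delta^{-2}$-Lipschitz. It satisfies $\tilde g\le\min(g,4/\delta)$, and $\tilde g=g$ for $|z|\ge\delta/2$.

**Step 1: the sites.** In this step $\pi$ denotes the usual constant. The classical charge density $(2\pi r)^{-1}(r^2-|z|^2)^{-1/2}$ on a disc of radius $r$ has mass one and potential $r^{-1}\arcsin\min(1,r/|z|)$. Integrate it against $\beta r\,dr$ over $[0,R_0]$. This gives a measure $\mu$ of mass $n$, with density $\frac\beta{2\pi}\operatorname{arccosh}(R_0/|z|)$ on $B(0,R_0)$. With $\gamma=\beta\pi R_0/2$, direct integration gives
$$0\le\beta|z|+g*\mu(z)-\gamma\le2\beta(|z|-R_0)_+.\tag{18}$$

Let $m=\lfloor R_0/(4b)\rfloor$. The *wires* are the $2(m+1)$ grid lines of spacing $b$ in $[0,mb]^2$. The *vertices* are the points of $\delta\mathbb Z^2$ on the wires, and vertices at distance $\delta$ are joined by edges. The number $N_0$ of vertices is of order $m^2D$, and hence of order $n$. At each vertex $u$, place a *quartet* of sites $u+(\pm a/2,\pm a/2)$.

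Cover the disc by a square array of half-open tiles from the grid $b\mathbb Z^2$, ordered along a snake path. Choose integers $n_T\ge0$ whose partial sums are the integer parts of the partial sums of $\mu(T)$. Then $n_T\le Cb^2\ell$. A tile has at most $2D$ vertices. If it has any, it lies in $B(0,R_0/2)$, where the density exceeds $\beta/5$, so $n_T\ge4D$.

In each tile, place $n_T-2\#\{\text{vertices in }T\}$ further *background* sites, at least $\delta$ apart and at least $b/4$ from the tile boundary. There is room for them, since $b^2\ell=o(D^2)$.

Let $\rho$ give mass $1$ to each background site and mass $1/2$ to each quartet site. Its total mass is $n$. We claim that $|\tilde g*\rho-g*\mu|\le C\ell^7$ everywhere. Put $g_b(z)=1/\max(|z|,b)$. The error has three parts.

- Replacing both kernels by $g_b$ costs at most $Cb^2\ell/\delta+Cb\ell$.
- Moving the mass assigned to each tile to its centre $z_T$ costs at most $Cb^3\ell\sum_T(b+|z-z_T|)^{-2}\le Cb\ell^2$.
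- The remainder $\sum_T(n_T-\mu(T))\,g_b(z-z_T)$ is $O(\ell/b)$, by summation by parts.

So, by (18), the function $\varphi(z)=\beta|z|+\tilde g*\rho(z)-\gamma$ satisfies $\varphi\ge-w$ everywhere, and $|\varphi|\le w$ at all sites.

**Step 2: the perturbation.** A *well* is a disc of radius $n^{-5}$ about a site. Let $k_0=\frac12\sum_{z'}(g-\tilde g)(z-z')$, where $z$ is a quartet site and $z'$ ranges over the other three sites of its quartet. For $\theta\in(0,1]$, to be chosen below, define
$$W=\begin{cases}-\varphi(z)-k_0+\theta/4&\text{on the well at a site }z\text{ on the main diagonal of a quartet},\\-\varphi(z)-k_0-\theta/4&\text{on the well at any other quartet site }z,\\-2w&\text{on background wells},\\2w&\text{elsewhere.}\end{cases}$$
Then $|W|\le2w\le\ell^9$ for large $n$.

Given a configuration, choose one *resident* in each occupied well, and call all other particles *strays*. A quartet is *proper* if exactly the two wells of one diagonal are occupied. Give it spin $\sigma_u=1$ for the main diagonal and $\sigma_u=-1$ for the other. Give improper quartets spin $1$.

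A *defect* is a stray, an empty background well or an improper quartet. An edge is *broken* if its two spins differ. Let $k$ be the total number of defects and broken edges, and let $N_-$ be the number of negative spins. The set $\{k=0\}$ consists of two parts $\Omega_+$ and $\Omega_-$ of equal volume, on which all spins are $1$ and $-1$ respectively.

Let $E_0$ be the energy of a configuration in $\Omega_+$ with all particles at the centres of their wells. Then $|H-E_0+\theta N_-|\le1$ on $\Omega_\pm$. We claim that, for all configurations,
$$H\ge E_0-1+\frac{c_0k}\delta-\theta N_-+\sum_{\text{strays }z}(\beta|z|-\gamma)_+,\tag{19}$$
for a constant $c_0>0$.

**Step 3: proof of (19).** Move the residents to the centres of their wells, and replace $g$ by the smaller $\tilde g$ for pairs involving a stray. This raises the energy by at most $o(1)$. A stray inside a well interacts with the resident with strength at least $n^5/2$, so for a lower bound we may treat every stray as having $W=2w$.

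Write the resulting counting measure as $\rho+\tau$. Then $\tau$ has total mass zero. It has weight $\tau_z=\pm\frac12$ at quartet sites, $-1$ at empty background sites, and $+1$ at strays. Up to a constant, the energy is now
$$\int(\varphi+W+k_0\mathbf 1_{\text{quartet sites}})\,d\tau+\frac12\langle\tau,\tilde g*\tau\rangle+\sum_{\text{quartets}}\ \sum_{\{z,z'\}}(g-\tilde g)(z-z')\,\tau_z\tau_{z'}.$$

In the first term, an empty background well contributes at least $w$, and a stray at least $w+(\beta|z|-\gamma)_+$. A proper quartet contributes $\theta\sigma_u/2$, and an improper one at least $-\theta/2$.

In the third term, $\sum g(z-z')\tau_z\tau_{z'}$ equals $(\sqrt2-4)/(4a)$ for a proper quartet, and is at least $-\sqrt2/(4a)$ for any other. So each improper quartet costs at least an extra $1/(4a)-C/\delta$.

For the second term, let $\tau_u$ be the signed measure of a proper quartet of spin $1$ at $u$. Write $\tau=\sum_u\sigma_u\tau_u+\tau'$. The total variation of $\tau'$ is at most four times the number of defects. Since $|\tilde g*\tau_u(z)|\le Ca^2|z-u|^{-3}$ for $|z-u|\ge2\delta$, we have $\sum_u|\tilde g*\tau_u|\le C/\delta$. Also $\langle\tau',\tilde g*\tau'\rangle\ge0$. So $\tau'$ lowers the second term by at most $C/\delta$ per defect.

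For small $\epsilon$, each defect therefore has a net cost of at least $1/\delta$. It remains to bound
$$\sum_{\{u,u'\}}J_{uu'}(\sigma_u\sigma_{u'}-1),\qquad J_{uu'}=\langle\tau_u,g*\tau_{u'}\rangle.\tag{20}$$
The integral of a smooth function $f$ against $\tau_u$ is half the integral of $\partial_1\partial_2f$ over the quartet's square. With $h=(u-u')/\delta$ and $J_0=\epsilon^4/(4\delta)$, computing $\partial_1^2\partial_2^2g$ gives
$$J_{uu'}=J_0\,|h|^{-5}\Big(\frac{105\,h_1^2h_2^2}{|h|^4}-12+O(\epsilon)\Big).$$
Thus $J_{uu'}\le-11J_0$ on edges, $J_{uu'}<0$ when $h$ is parallel to an axis, and $J_{uu'}\le15J_0|h|^{-5}$ in all cases.

Join each pair for which $h$ is not parallel to an axis by a path of at most $4|h|$ edges. If $|h|<D/2$, the two vertices lie on perpendicular wires, and we use the path through the crossing. A given edge is within $D/2$ steps of at most one such crossing. So the sum of $15|h|^{-5}$ over the pairs whose paths use that edge is at most
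$$30\sum_{i,j\ge1}(i^2+j^2)^{-5/2}+\frac CD\le30\cdot2^{-5/2}\Big(\sum_{i\ge1}i^{-5/2}\Big)^2+\frac CD<9.6+\frac CD<10.$$
The term $C/D$ covers the pairs with $|h|\ge D/2$, since at most $Cr^4$ pairs with $r\le|h|<2r$ use the edge.

Every pair of opposite spins has a broken edge on its path. Hence (20) is at least $2J_0$ times the number of broken edges. This proves (19).

**Step 4: the bottleneck.** We first show that
$$\min(N_-,\,N_0-N_-)\le4Dk^2.\tag{21}$$
If $k>m$, this holds because $N_0\le4Dk^2$. If $k\le m$, there are unbroken wires in both directions, and all unbroken wires have the same spin. A vertex of the other spin lies on a segment between consecutive crossings which either contains a broken edge or ends at a crossing of two broken wires. There are at most $k+k^2$ such segments, each with $D+1$ vertices. This proves (21).

It follows that $c_0k/(3\delta)\ge c_3\sqrt{N_-}$ whenever $N_-\le N_0/2$, for a constant $c_3\in(0,1]$. Given $s\ge1$ with $4s^2\le N_0/2$, put
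$$\theta=c_3/(2s),\qquad S=\{N_-<s^2\},\qquad S'=\{s^2\le N_-\le4s^2\}.$$
On $S\cup S'$ we have
$$\frac{c_0k}\delta-\theta N_-\ge\frac{c_0k}{3\delta}+c_3\sqrt{N_-}.$$

The set of occupied wells is determined by one spin, the broken edges, and the defects together with their occupation patterns. For a given $k$, there are thus at most $2(Cn)^k$ possibilities. Each stray replaces the area of one well by $\int e^{-(\beta|z|-\gamma)_+}dz\le Cn$. Since $1/\delta$ is of order $\ell^2$, the bound (19) gives, for large $n$,
$$\frac{\pi(S)}{\pi(\Omega_+)}\le C,\qquad\frac{\pi(S')}{\pi(\Omega_+)}\le e^{-c_3s}\sum_{k\ge1}e^{C\ell k-c_0k/(3\delta)}\le\frac{e^{-c_3s}}{4n}.$$

The same count over all configurations gives $\pi(\Omega_+)\ge ce^{-\theta N_0}$, so $\nu=\pi(\cdot\mid\Omega_+)$ is moderate. Comparison with $\Omega_-$ gives $\pi(\Omega_+)\le e^{2-\theta N_0}$, so $\pi(S)\le e^{-cn/s}$.

Moving one particle changes $N_-$ by at most two, so the chain can leave $S$ only by entering $S'$. After any number of $\pi$-preserving updates, its law is at most $\pi/\pi(\Omega_+)$. The probability of leaving $S$ within $nt$ updates is therefore at most $te^{-c_3s}/4$. ∎
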